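# Moiré Patterns in Exact Wasserstein Barycenters of Gridded Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear program (LP) for the Wasserstein barycenter of $N$ densities when both the inputs and the barycenter are placed on grids of mesh size $h$. In a standard test, the simplex method returns an oscillating solution of this LP and a splitting method returns a smooth one. We ask whether a smooth solution exists in general, and show that it does not. For $N\ge3$, any weights, any dimension and almost all Gaussian inputs, every feasible point within $ch^2$ of the optimal value stays at total variation distance at least $c$ from the true barycenter as $h\to0$. The same holds for generic regular inputs. For two measures on the line with irrational stretch factors, a convergent sequence of solutions exists precisely when the weights are equal, as they are in the standard test. We also give an explicit error bound for vertex solutions, and prove that a vanishing quadratic penalty restores convergence if and only if its weight is much larger than $h^2$.

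**Keywords:** Wasserstein barycenter, linear programming, grid refinement, stationary transport plan, regularization

## 1. Introduction

This paper concerns the accuracy of Wasserstein barycenters (Agueh and Carlier, 2011) computed from gridded data, such as histograms and images. When the support of the barycenter is also fixed to a grid, its weights solve an LP. These weights are usually displayed as a density. It is therefore natural to ask whether they approach the density of the true barycenter when all the grids are refined.

Existing guarantees concern weak convergence. Carlier et al. (2015) proved it for this LP, and Carlier et al. (2024) gave stability estimates in the Wasserstein distance. Such results do not detect oscillations at the scale of the mesh. These were observed by Carlier et al. (2015) and by Cuturi and Peyré (2016), who used them as an argument for entropic regularization. Anderes et al. (2016) proved that discrete barycenters can be chosen sparse, but their bound generally exceeds the number of points of the input grid, so it does not explain oscillations on that grid.

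Yang et al. (2021) solve the unregularized LP by a symmetric Gauss–Seidel based alternating direction method of multipliers (sGS-ADMM). For two Gaussians on the line with equal weights, their method reproduces the true barycenter almost exactly, while the solution from Gurobi oscillates. They suggest that the LP has several solutions and that the sGS-ADMM implicitly selects a smooth one. This raises a question that, to our knowledge, has not been studied: *does the LP for gridded inputs have a smooth solution to select?*

In general it does not. Pulled back by its transport map, each input grid becomes locally a lattice that is incommensurate with the output grid. It leaves its own beat frequencies in a dual potential. Optimality requires these potentials to cancel, and generically they cannot. Our contributions are as follows.

1. We prove that all optimal solutions, and all feasible points within $ch^2$ of optimal, stay away from the true barycenter in $L^1$ on every set of positive mass (Theorem 1). This holds in every dimension for $N\ge3$, arbitrary input lattices and generic data, and also for $N\ge2$, arbitrary regular data and generic input lattices. On the line the conditions are explicit (Proposition 2).

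2. We give an explicit lower bound on the error of every optimal vertex (Theorem 2). Together with the examples in Section 5, it explains the experiment of Yang et al. (2021). With weights $(2/3,1/3)$ in that experiment, the unique solution alternates, along a sequence of meshes, between $3/2$ and $1/2$ of the true density.

3. We show that $h^2$ is the exact threshold for a quadratic penalty on the barycenter to restore convergence (Theorem 3).

Several of our tools are borrowed. Blowing up around a random point goes back to Alberti and Müller (2001). Stationary optimal couplings were studied by Huesmann and Sturm (2013). The averaging over frequencies in Lemma 6 follows the idea of the metric equidistribution theorem of Weyl (1916). Penalized barycenters appear in Cuturi and Peyré (2016) and Bigot et al. (2019). Mesh-scale oscillations also occur in dynamical discrete transport (Gladbach et al., 2020), where their cause is the anisotropy of a single mesh.

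Section 2 states the problem. Section 3 constructs and analyzes the limit at the scale of the mesh. Section 4 proves the main theorems, Section 5 solves three examples, and Section 6 lists what remains open.

***Notation and Preliminaries.*** For a lattice $\Gamma=G\mathbb Z^d$, its covolume is $|\Gamma|=|\det G|$ and its dual is $\Gamma^*=G^{-\top}\mathbb Z^d$. For a measure $a$ on $h\Gamma$, the density $\bar a$ spreads the mass at each $q$ uniformly over $q+hG[-\frac12,\frac12)^d$. The point of $h\mathbb Z^d$ whose cell contains $z$ is $[z]$. We write $\{s\}$ for the fractional part of $s$, and set $\mathbf e(s)=\exp(2\pi\sqrt{-1}\,s)$ and $\Lambda_L=\{0,\dots,L-1\}^d$. Constants $C$ do not depend on $h$.

We use the mass transport principle (Lyons and Peres, 2016, Chapter 8): if a random kernel $H\ge0$ on $\mathbb Z^d\times\mathbb Z^d$ has a law invariant under simultaneous shifts, then $\mathbb E\sum_jH(0,j)=\mathbb E\sum_iH(i,0)$.

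## 2. Problem Statement

Fix $N\ge2$ and weights $\gamma_t>0$ with $\sum_{t=1}^N\gamma_t=1$. The following two assumptions hold throughout.

**Assumption A (Regular data).** The probability density $\rho$ on $\mathbb R^d$ has a finite second moment. The functions $f_t\in C^2(\mathbb R^d)$ satisfy $\nabla^2f_t\succeq\lambda I$ for some $\lambda>0$, and $\sum_t\gamma_tf_t(x)=\frac12|x|^2$. We put
$$T_t=\nabla f_t,\qquad A_t=\nabla^2f_t,\qquad \rho_t=(T_t)_\#\rho .$$

Then $\rho$ is the barycenter of $\rho_1,\dots,\rho_N$. Nondegenerate Gaussian inputs have this form, with $\rho$ Gaussian and $A_t$ constant (Agueh and Carlier, 2011). Note that $A_t\preceq I/\gamma_t$ and $\rho_t(T_tz)=\rho(z)/\det A_t(z)$.

**Assumption B (Grids).** Lattices $\Gamma_t=G_t\mathbb Z^d$ are fixed. For each $h$, the input $a^{(t)}$ is a finitely supported probability measure on $h\Gamma_t$, and $X_h\subset h\mathbb Z^d$ is finite. As $h\to0$,
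$$\mathcal W_2(a^{(t)},\rho_t)=O(h),\qquad \|\bar a^{(t)}-\rho_t\|_1\to0,\qquad \int\operatorname{dist}(z,X_h)^2\rho(z)\,dz=O(h^2).$$

For instance, one may round each $\rho_t$ to the nearest grid point in a sufficiently large box. The *common grid* is the case $\Gamma_t=\mathbb Z^d$ for all $t$. Other lattices allow the inputs to be rotated, or oversampled by any fixed factor.

We call points of $X_h$ *sites* and points of $\operatorname{supp}a^{(t)}$ *atoms*. For $\varepsilon\ge0$, consider
$$
\begin{aligned}
\min_{w,\Pi}\quad&\sum_{t}\frac{\gamma_t}2\sum_{x,q}\Pi^{(t)}_{xq}|x-q|^2+\varepsilon\|\bar w\|_2^2\\
\text{s.t.}\quad&\sum_q\Pi^{(t)}_{xq}=w_x,\quad\sum_{x\in X_h}\Pi^{(t)}_{xq}=a^{(t)}_q,\quad\Pi^{(t)}\ge0 .
\end{aligned}\tag{P$_\varepsilon$}
$$
Problem (P$_0$) is the LP of Yang et al. (2021), up to a factor $\frac12$. The *gap* of a feasible point is its objective value in (P$_0$) minus the optimal value. We also use the energy
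$$\mathcal E(\Pi)=\sum_t\gamma_t\sum_{x,q}\Pi^{(t)}_{xq}\big(f_t(x)+f_t^*(q)-x\cdot q\big).$$
By the bounds on $A_t$, the last bracket lies between two positive multiples of $|q-T_tx|^2$.

**Lemma 1.** *On the feasible set, the gap equals $\mathcal E-\min\mathcal E$. Moreover, $\min\mathcal E=O(h^2)$ and $\mathcal W_2(w,\rho)\le C(\sqrt{\mathcal E}+h)$.*

*Proof.* Since $\sum_t\gamma_tf_t=\frac12|\cdot|^2$, the difference between the objective and $\mathcal E$ depends only on the inputs. Let $Z\sim\rho$. Couple a site nearest to $Z$ with a point $Q_t\sim a^{(t)}$ satisfying $\mathbb E|Q_t-T_tZ|^2=O(h^2)$. This gives a feasible point with $\mathcal E=O(h^2)$. Finally, $\mathcal W_2((T_1)_\#w,a^{(1)})\le C\sqrt{\mathcal E}$, and $T_1^{-1}$ is Lipschitz. ∎

Thus optimal solutions converge in $\mathcal W_2$ at rate $h$. Our question is whether $\|\bar w-\rho\|_1$ can tend to zero.

Given *potentials* $\psi_t:\operatorname{supp}a^{(t)}\to\mathbb R$, define
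$$F_t(x)=\max_q\,(x\cdot q-\psi_t(q)),\qquad r_t(x,q)=F_t(x)+\psi_t(q)-x\cdot q\ge0,$$
$$s(x)=\tfrac12|x|^2-\sum_t\gamma_tF_t(x).$$

**Lemma 2.** *For each solution of* (P$_\varepsilon$) *there are potentials such that $r_t=0$ on $\operatorname{supp}\Pi^{(t)}$, and $s+2\varepsilon\bar w\ge0$ on $X_h$ with equality on $\operatorname{supp}w$. If $\varepsilon=0$, then with these potentials every feasible point satisfies*
$$\text{gap}=\sum_t\gamma_t\langle\Pi^{(t)},r_t\rangle+\langle w,s\rangle.\tag{1}$$

*Proof.* The KKT conditions give multipliers with $y_t(x)+z_t(q)\le\frac{\gamma_t}2|x-q|^2$, with equality on $\operatorname{supp}\Pi^{(t)}$, and with $\sum_ty_t=-2\varepsilon\bar w$. Define $\psi_t$ by $z_t=\gamma_t(\frac12|\cdot|^2-\psi_t)$. Then $r_t=0$ on $\operatorname{supp}\Pi^{(t)}$, and $y_t\le\gamma_t(\frac12|\cdot|^2-F_t)$ with equality on $\operatorname{supp}w$. Summing over $t$ proves the first claim. The right side of (1) differs from the objective by a constant and vanishes at the given solution. ∎

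## 3. Stationary Limits of Grid Barycenters

Suppose that $\bar w$ is close to $\rho$. Near a typical point, each plan then looks like an optimal transport between the uniform measures on two lattices. In this section we construct this limit and study the frequencies of its potential.

### 3.1 States

Fix a symmetric matrix $A\succ0$ and a lattice $\Gamma$, and let $\alpha=|\Gamma|/\det A$. A *configuration* consists of a phase $\theta\in\mathbb R^d/\Gamma$, a plan $\pi:\mathbb Z^d\times(\Gamma-\theta)\to[0,\infty)$, and a function $\varphi:\mathbb Z^d\to\mathbb R$ with $\varphi(0)=0$, such that:

- **(S1)** $\sum_y\pi(i,y)=1$ for each site $i\in\mathbb Z^d$, and $\sum_i\pi(i,y)=\alpha$ for each atom $y\in\Gamma-\theta$;
- **(S2)** if $\pi(i,y)>0$, then $i$ minimizes $j\mapsto\frac12j\cdot Aj+\varphi(j)-y\cdot j$ over $\mathbb Z^d$.

Its shift by $v\in\mathbb Z^d$ is the configuration
$$\big(\theta+Av,\ \ \pi(\cdot+v,\cdot+Av),\ \ \varphi(\cdot+v)-\varphi(v)\big).$$
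An *$(A,\Gamma)$-state* is a random configuration with a shift-invariant law and $\mathbb E\sum_y\pi(0,y)|y|^2<\infty$. We call a tuple $(A_t,\Gamma_t)_{t=1}^N$ *compatible* if there are $(A_t,\Gamma_t)$-states on one probability space with $\sum_t\gamma_t\varphi_t=0$ almost surely.

**Proposition 1.** *Let $E$ be a Borel set with $\rho(E)>0$, and let $Z$ have law $\rho(\,\cdot\mid E)$. Suppose that, along a sequence $h\to0$, there are feasible points and potentials such that:*

- *(a) $\int_E|\bar w-\rho|\to0$;*
- *(b) $\mathcal E(\Pi)=O(h^2)$, and $\langle\Pi^{(t)},r_t\rangle=o(h^2)$ for all $t$;*
- *(c) $h^{-2}\big(s([Z]+hv)-s([Z])\big)\to0$ in probability for each $v\in\mathbb Z^d$.*

*Then $(A_t(z),\Gamma_t)_t$ is compatible for $\rho$-almost every $z\in E$.*

*Proof.* We use two facts. First, for fixed $v$, the laws of $Z+hv$ and $Z$ are at total variation distance $o(1)$, by continuity of translations in $L^1$. Second, $R_h=\bar w(Z)/\rho(Z)\to1$ in probability by (a), and
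$$\mathbb E\big[R_hH([Z])\big]\le\langle w,H\rangle/\rho(E)\qquad\text{for all }H\ge0.\tag{2}$$

*Step 1: compactness.* Attach to each $x\in h\mathbb Z^d$ and each $t$ the following marks:

- the phase $\theta_t(x)=T_t(x)/h\bmod\Gamma_t$;
- the law $\mu_t(x)$ of $p=(q-T_tx)/h$, where $q$ has law $\Pi^{(t)}_{x\cdot}/w_x$;
- the increments $\delta_t(x,v)=h^{-2}\big((F_t-f_t)(x+hv)-(F_t-f_t)(x)\big)$ for $v\in\mathbb Z^d$.

If $w_x=0$, take for $q$ a point of $h\Gamma_t$ nearest to $T_tx$. In all cases $\mu_t(x)$ is carried by $\Gamma_t-\theta_t(x)$.

For any atom $q$ we have $F_t(x+hv)\ge F_t(x)+hv\cdot q-r_t(x,q)$. Therefore
$$\delta_t(x,v)\ge p\cdot v-b_t(x,v)-h^{-2}r_t(x,q),\tag{3}$$
where $b_t(x,v)=h^{-2}(f_t(x+hv)-f_t(x)-hv\cdot T_tx)$. Note that $b_t([Z],v)\to\frac12v\cdot A_t(Z)v$.

By (b) and (2), the second moment of $\mu_t([Z])$ is bounded in probability, and the average of $h^{-2}r_t([Z],q)$ over $q$ tends to zero in probability. So (3) bounds $\delta_t([Z],v)$ from below in probability. The identity $\delta_t(x,v)=-\delta_t(x+hv,-v)$ and the first fact bound it from above.

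Hence $Z$, together with the marks at $[Z]+hi$ for all $i\in\mathbb Z^d$, forms a tight family in a countable product of Polish spaces. Pass to a subsequential limit in law, with marks $\theta_t(i),\mu_t(i),\delta_t(i,v)$. By the first fact, its law is invariant under shifts of $i$ with $Z$ held fixed. So the conditional law given $Z=z$ is shift-invariant for almost every $z$.

*Step 2: identification.* Write $A_t$ for $A_t(Z)$. In the limit, $\theta_t(i)=\theta_t(0)+A_ti$, and $\mu_t(i)$ is carried by $\Gamma_t-\theta_t(i)$. Set
$$\theta_t=\theta_t(0),\qquad\pi_t(i,y)=\mu_t(i)(\{y-A_ti\}),\qquad\varphi_t(i)=\delta_t(0,i).$$
Then $\delta_t(i,v)=\varphi_t(i+v)-\varphi_t(i)$. Since $\sum_t\gamma_t(F_t-f_t)=-s$, condition (c) gives $\sum_t\gamma_t\varphi_t=0$.

Passing to the limit in (3) gives $\delta_t(i,v)+\frac12v\cdot A_tv\ge p\cdot v$ for every $p\in\operatorname{supp}\mu_t(i)$. This is (S2). The moment condition follows from (b), (2) and Fatou's lemma. The row sums of $\pi_t$ equal one.

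*Step 3: column sums.* Before passing to the limit, for each $q\in h\Gamma_t$ and each $R$,
$$\sum_{|i|\le R}\bar w(Z+hi)\;\mu_t([Z]+hi)\Big(\Big\{\frac{q-T_t([Z]+hi)}h\Big\}\Big)\le|\Gamma_t|\,\bar a^{(t)}(q).$$
Each $\bar w(Z+hi)$ tends to $\rho(Z)$ in probability. If $|q-T_tZ|\le Rh$, then $\bar a^{(t)}(q)=\bar a^{(t)}(T_tZ+hl)$ with $l$ in a fixed finite subset of $\Gamma_t$. Each of these variables tends to $\rho(Z)/\det A_t$ in probability, by Assumption B.

By Skorokhod's theorem, we may take all these convergences, and that of the marks, to be almost sure. Individual point masses then converge, because the measures are carried by converging translates of one lattice. Thus $\sum_i\pi_t(i,y)\le\alpha_t:=|\Gamma_t|/\det A_t$ for all $y$.

To obtain equality, condition on $Z$. Let $\Delta_j\ge0$ be the total deficit of the atoms in $A_t(j+[0,1)^d)$. The field $\Delta$ is stationary. The set $A_t[0,L)^d$ contains $(1+o(1))L^d/\alpha_t$ atoms. By stationarity of $\mu_t$, they receive expected mass $(1-o(1))L^d$ from the sites of $\Lambda_L$. Hence $L^d\,\mathbb E\Delta_0=o(L^d)$, so $\Delta=0$ and (S1) holds. ∎

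### 3.2 A Comparison Principle

In any state $\varphi(v)\in L^2$. Indeed, (S2) at the sites $0$ and $v$ bounds $\varphi(v)$ from below and above by square-integrable variables.

Let $e_1,\dots,e_d$ be the standard basis. By the mean ergodic theorem, $\varphi(ne_l)/n$ converges in $L^2$ to a limit $m_l$. The vector $m$ is invariant under every shift, since $\varphi(ne_l+v)-\varphi(ne_l)$ is bounded in $L^2$. Moving along one axis at a time gives $\mathbb E|\varphi(i)-m\cdot i|=o(|i|)$.

Translate the atoms by $-m$, and replace $\varphi(i)$ by $\varphi(i)-m\cdot i$. The result is again a state, and it is *centered*, meaning that
$$\mathbb E|\varphi(i)|=o(|i|).\tag{4}$$
Centering is linear in $\varphi$, so it preserves the relation $\sum_t\gamma_t\varphi_t=0$.

Join two sites if they send mass to a common atom, and call the connected components *clusters*. We say that $(A,\Gamma)$ is *nonresonant* if $\alpha\notin\mathbb Q$ and $Ak\notin\mathbb Z^d$ for every nonzero $k\in\Gamma^*$. For the rest of Section 3, $(A,\Gamma)$ is nonresonant.

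**Lemma 3.** *In every state, $\theta$ is uniformly distributed, all clusters are infinite, and the expected number of clusters meeting $\Lambda_L$ is $o(L^d)$.*

*Proof.* For $k\in\Gamma^*$, the shift by $v$ multiplies $\mathbf e(k\cdot\theta)$ by $\mathbf e(Ak\cdot v)$. So the mean of this character vanishes when $k\ne0$, and $\theta$ is uniform.

A cluster with $n<\infty$ sites supplies all the mass of the $l$ atoms adjacent to it. Then $n=l\alpha$, which is impossible.

Given $M$, choose $R$ such that, with probability at least $1-1/M$, the cluster of a given site has $M$ sites within distance $R$ of it. Call such a site good. At most $(L+2R)^d/M$ clusters contain a good site of $\Lambda_L$. The expected number of other sites in $\Lambda_L$ is at most $L^d/M$. Let $L\to\infty$ and then $M\to\infty$. ∎

Any two states can therefore be *joined*: draw one uniform phase $\theta$, and then draw the two configurations independently from their conditional laws given $\theta$. The law of the pair is shift-invariant.

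**Lemma 4.** *If two centered states $(\theta,\pi,\varphi)$ and $(\theta,\pi',\varphi')$ are joined, then almost surely $g=\varphi-\varphi'$ is constant on every cluster of $\pi'$.*

*Proof.* By (S1), the kernel
$$K(i,j)=\alpha^{-1}\sum_y\pi(i,y)\pi'(j,y)$$
is doubly stochastic. If $K(i,j)>0$, adding the two inequalities (S2) for a common atom gives $g(j)\ge g(i)$. We show that equality holds.

Given the configurations, run a Markov chain $I_0,\dots,I_n$ with kernel $K$, where $I_0$ is uniform on $\Lambda_n$. By the mass transport principle and double stochasticity, the pair of configurations seen from $I_l$ has the same law for every $l$. In particular, the increments $D_l=g(I_{l+1})-g(I_l)\ge0$ are identically distributed.

The step lengths have a common finite mean $\ell$. This follows from $|A(j-i)|\le|y-Ai|+|y-Aj|$, the moment condition and the mass transport principle.

Conditionally on the configurations, $I_n$ takes each value with probability at most $n^{-d}$. Hence, for all $\eta,M>0$,
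$$\mathbb P(|g(I_n)|>\eta n)\le\frac\ell M+n^{-d}\sum_{|i|\le(M+\sqrt d)n}\frac{\mathbb E|g(i)|}{\eta n}.$$
The last term tends to zero by (4). Thus $g(I_n)/n\to0$ in probability, and likewise $g(I_0)/n\to0$. Consequently
$$\mathbb E\min(D_0,1)\le\mathbb E\min\Big(\frac1n\sum_{l<n}D_l,\,1\Big)\to0 .$$
The left side does not depend on $n$. So almost surely $g(i)=g(j)$ whenever $K(i,j)>0$.

Finally, if $j$ and $j'$ share an atom $y$ in $\pi'$, choose $i$ with $\pi(i,y)>0$. Then $g(j)=g(i)=g(j')$. ∎

### 3.3 Frequencies of the Potential

For $\xi\in\mathbb R^d$ and $v\in\mathbb Z^d$, the averages
$$M_L(\xi,v)=L^{-d}\sum_{i\in\Lambda_L}\mathbf e(-\xi\cdot i)\big(\varphi(i+v)-\varphi(i)\big)$$
converge in $L^2$, by the mean ergodic theorem for commuting unitary operators. We call $\xi$ a *peak* of the state if the limit is nonzero for some $v$. Let $\mathcal S(A,\Gamma)$ be the set of all peaks of all centered $(A,\Gamma)$-states.

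**Lemma 5.** *Every centered state has a peak at $Ak$ for some nonzero $k\in\Gamma^*$.*

*Proof.* Join the state with a copy $(\theta,\pi',\varphi')$ of itself. Since clusters are infinite, there is $v\ne0$ such that, with positive probability, $0$ and $v$ share an atom $y$ in $\pi'$. On this event, Lemma 4 and (S2) give
$$\varphi(v)=\varphi'(v)=y\cdot v-\tfrac12v\cdot Av\in\mathcal C-\theta\cdot v.$$
Here $\mathcal C=v\cdot\Gamma-\frac12v\cdot Av$ is countable, and $\theta$ is represented in a fixed fundamental domain.

Given $\theta$, the variable $\varphi(v)$ is independent of the copy. So for a set of phases of positive measure, its conditional law is a point mass in $\mathcal C-\theta\cdot v$. As $\theta\cdot v$ has no atoms, $\mathbb E[\varphi(v)\mid\theta]$ is not almost surely constant. Hence $\mathbb E[\varphi(v)\mathbf e(-k\cdot\theta)]\ne0$ for some nonzero $k\in\Gamma^*$. By stationarity, this number equals $\mathbb E[M_L(Ak,v)\,\mathbf e(-k\cdot\theta)]$ for every $L$. ∎

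A single state has only countably many peaks, but we do not know that centered states are unique. The next lemma controls all of them at once.

**Lemma 6.** *The set $\mathcal S(A,\Gamma)$ has Lebesgue measure zero.*

*Proof.* We may assume that a centered state exists. Fix one, $(\theta,\pi',\varphi')$, and fix $v$. Let $V_L\subset\mathbb C^{\Lambda_L}$ be the random subspace of vectors
$$\big(H(i+v)-H(i)\big)_{i\in\Lambda_L},$$
where $H$ is a multiple of $\varphi'$ plus a function constant on the clusters of $\pi'$. By Lemma 3, $\mathbb E\dim V_L=o(L^d)$.

Let $P_L$ be the orthogonal projection onto $V_L$. Put $u_\xi=(\mathbf e(\xi\cdot i))_{i\in\Lambda_L}$ and $\beta_L(\xi)=L^{-d}\,\mathbb E\|P_Lu_\xi\|^2$. Parseval's identity, applied to an orthonormal basis of $V_L$, gives
$$\int_{[0,1]^d}\beta_L(\xi)\,d\xi=L^{-d}\,\mathbb E\dim V_L\to0 .$$
By Fatou's lemma and periodicity, $\liminf_L\beta_L(\xi)=0$ outside a null set. This set depends only on $v$ and the fixed state.

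Now join any centered state $(\theta,\pi,\varphi)$ with the fixed one. By Lemma 4, its vector of increments lies in $V_L$. The Cauchy–Schwarz inequality gives
$$\mathbb E|M_L(\xi,v)|\le\big(\mathbb E\,\varphi(v)^2\big)^{1/2}\,\beta_L(\xi)^{1/2}.$$
So the limit of $M_L(\xi,v)$ vanishes outside the same null set. Take the union over $v$. ∎

## 4. Nonconvergence Analysis

### 4.1 Optimal and Nearly Optimal Solutions

The main hypothesis is the following.

**(I)** For $\rho$-almost every $z$, the tuple $(A_t(z),\Gamma_t)_t$ is not compatible.

**Proposition 2.** *For any fixed weights, condition* (I) *holds in each of the following cases.*

- *(i) $N\ge3$, the lattices are arbitrary, and the inputs are Gaussians whose tuple of covariance matrices lies outside a Lebesgue null set.*
- *(ii) $N\ge3$, the lattices and the data in Assumption A are arbitrary, and $f_t$ is replaced by $f_t+\frac12x\cdot B_tx$. Here $(B_t)$ is almost any tuple of symmetric matrices with $\sum_t\gamma_tB_t=0$ and $\|B_t\|<\lambda$.*
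- *(iii) $N\ge2$, the data in Assumption A are arbitrary, and $(G_1,\dots,G_N)$ lies outside a Lebesgue null set.*
- *(iv) $d=1$, the grid is common, and for $\rho$-almost every $z$ and each $t\ge2$ the numbers $1,A_1(z),A_t(z)$ are linearly independent over $\mathbb Q$.*
- *(v) $d=1$, $N=2$, the grid is common, $\gamma_1\ne\gamma_2$, and $A_1(z),A_2(z)$ are irrational for $\rho$-almost every $z$.*

*Proof.* *Statements (i)–(iii).* Let $\mathcal N$ be the set of tuples $(A_t,G_t)_t$ such that some pair $(A_t,\Gamma_t)$ is resonant, or
$$A_1k\in\mathcal S(A_t,\Gamma_t)\quad\text{for some }t\ge2\text{ and some nonzero }k\in\Gamma_1^*.\tag{5}$$
Every compatible tuple lies in $\mathcal N$. Indeed, suppose that all pairs are nonresonant, and center the states. The first has a peak $A_1k$ by Lemma 5. Since $\sum_t\gamma_t\varphi_t=0$, another state has the same peak.

We next check measurability. Using the basis $G$, a configuration is encoded by countably many real numbers. The conditions that a law be a centered state and have a peak at $\xi$ involve countably many limits of integrals of Borel functions. They are therefore Borel conditions on $(A,G,\xi,\text{law})$. Projecting out the law shows that $\mathcal N$ is analytic. Analytic sets are universally measurable (Kechris, 1995, Theorem 21.10), so Fubini's theorem applies.

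Fix the lattices and let $N\ge3$. On the affine space $\sum_s\gamma_sA_s=I$, the matrices $A_1$ and $A_t$ are free coordinates for each $t\ge2$. For $k\ne0$, the linear map $A_1\mapsto A_1k$ sends the symmetric matrices onto $\mathbb R^d$. By Lemma 6, condition (5) thus holds only on a null set, and the same is true of resonance. Applying this to $(A_t(z)+B_t)_t$ and using Fubini's theorem in $(z,B)$ proves (ii).

For Gaussian inputs the covariances are $A_t\Sigma A_t$, where $\Sigma$ is the covariance of the barycenter. The map $(\Sigma,(A_t))\mapsto(A_t\Sigma A_t)_t$ is a smooth map between manifolds of the same dimension, so it sends null sets to null sets. This proves (i).

Now fix the matrices $A_t$ instead, and fix $G_2,\dots,G_N$ with the corresponding pairs nonresonant. For nonzero $n\in\mathbb Z^d$, the map $G_1\mapsto A_1G_1^{-\top}n$ is a submersion. So (5) holds only for a null set of $G_1$. Resonance again excludes only a null set. Fubini's theorem in $(z,G)$ proves (iii).

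*Statements (iv) and (v).* Consider an $(A,\mathbb Z)$-state with $A$ irrational. By (S2) its plan is monotone, so its clusters are intervals. They are infinite, so there is at most one boundary between clusters. By stationarity there is none.

Thus $i$ and $i+1$ share an atom $y_i$. Let $\eta_i\in(0,1)$ be the fraction of its mass that comes from sites $j\le i$. Each atom has mass $1/A$, so the mass balance at the site $i+1$ reads $y_{i+1}+\eta_{i+1}=y_i+\eta_i+A$. With (S2), this gives
$$\varphi(i+1)-\varphi(i)=y_i-A(i+\tfrac12)=y_0+\eta_0-\tfrac A2-\{\eta_0+Ai\}.$$
Compatibility would therefore provide real numbers $c_t$ such that
$$\sum_t\gamma_t\{c_t+A_ti\}\quad\text{does not depend on }i\in\mathbb Z.\tag{6}$$

In case (iv), multiply (6) by $\mathbf e(-A_1i)$ and average over $i$. By Weyl's equidistribution theorem, the term $t=1$ has a nonzero limit, while the other terms and the constant have limit zero. This is a contradiction.

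In case (v), the first difference of $\{c_t+A_ti\}$ takes exactly two values, which differ by one. Compare the first difference of (6) at two indices where the first term takes different values. This gives $\gamma_1=\gamma_2$, again a contradiction. ∎

**Theorem 1.** *Assume* (I). *For every Borel set $E$ with $\rho(E)>0$ there is $c>0$ such that, for all $h<c$, every feasible point of* (P$_0$) *with gap at most $ch^2$ satisfies*
$$\int_E|\bar w-\rho|\ge c .$$

*Proof.* Otherwise there is a sequence $h\to0$ with gap $o(h^2)$ and $\int_E|\bar w-\rho|\to0$. By Lemma 1, $\mathcal E=O(h^2)$. Take the potentials of Lemma 2. All terms in (1) are nonnegative, so each is $o(h^2)$.

By (2), $h^{-2}s([Z])\to0$ in probability. The same holds at $[Z]+hv$, because the laws of $Z$ and $Z+hv$ merge in total variation. So all the hypotheses of Proposition 1 hold, and its conclusion contradicts (I). ∎

**Remark 1 (Consequence for LP solvers).** The sGS-ADMM converges to an optimal solution of (P$_0$) (Yang et al., 2021). Under (I), its limit obeys Theorem 1 for all admissible parameters and starting points, as does the output of any exact solver. The order $h^2$ in the theorem is sharp: when $X_h$ covers the support of $\rho$, the proof of Lemma 1 gives a feasible point with gap $O(h^2)$ whose weights are the exact cell masses of $\rho$.

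### 4.2 Vertex Solutions

For vertices, a counting argument gives an explicit bound without any genericity assumption. Put
$$\alpha_t(z)=\frac{|\Gamma_t|}{\det A_t(z)},\qquad\kappa(z)=\min_{1\le t\le N}\ \min_{1\le n\le N}\operatorname{dist}\big(n,\alpha_t(z)\mathbb Z\big)\in[0,1].$$

**Theorem 2.** *Suppose that $\rho$ is continuous. For any choice of optimal vertices of* (P$_0$),
$$\liminf_{h\to0}\|\bar w-\rho\|_1\ge\frac1{N(N+1)}\int\kappa\rho .$$

*Proof.* Call a site *active* if $w_x>0$. A *$t$-cluster* is the set of active sites in one component of the bipartite graph $\operatorname{supp}\Pi^{(t)}$. Clusters with different $t$ are regarded as distinct.

*Step 1: each active site can be assigned its own cluster.* Let $g$ be a function on the active sites whose sum over every cluster is zero. For each $t$, there is a signed matrix supported in $\operatorname{supp}\Pi^{(t)}$ with row sums $g$ and column sums zero. Indeed, any row and column sums with equal totals can be realized on a connected bipartite graph. We can then move $(w,\Pi)$ a little in this direction and in the opposite one, so $g=0$ at a vertex.

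The cluster–site incidence matrix thus has full column rank. A nonzero term in a nonzero maximal minor assigns to each active site a cluster containing it, and different sites receive different clusters.

*Step 2: edges are short.* Let $(x_h,q_h)\in\operatorname{supp}\Pi^{(t)}$ and $\rho(z)>0$. We claim that $x_h\to z$ if and only if $q_h\to T_tz$.

By Lemma 1, $\Pi^{(t)}$ converges weakly to $(\mathrm{id},T_t)_\#\rho$. So every $(z',T_tz')$ with $\rho(z')>0$ is a limit of support points $(x_h',q_h')$. Optimality gives $(q_h-q_h')\cdot(x_h-x_h')\ge0$.

Suppose that $x_h\to z$, that $|q_h-T_tz|\ge\eta>0$, and that the direction of $q_h-T_tz$ tends to $u$. Take $z'=z+\tau u$ with $\tau>0$ small, and divide the last inequality by $|q_h-T_tz|$. In the limit, $0\le-\tau+C\tau^2/\eta$, which is false for small $\tau$. The converse implication follows in the same way using $T_t^{-1}$.

*Step 3: counting.* Fix a continuous $\omega$ with $0\le\omega\le\kappa\rho$ and compact support in $\{\rho>0\}$. By Step 2 and compactness, every site within $2N$ edges of a site $x\in\operatorname{supp}\omega$ is $x+o(1)$, and every such atom is $T_tx+o(1)$, uniformly in $x$.

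Split the Riemann sum $J=h^d\sum_{x\in h\mathbb Z^d}\omega(x)$ as $J_0+J_{\rm s}+J_{\rm l}$. The three parts come from inactive grid points, sites assigned to clusters of at most $N$ sites, and sites assigned to larger clusters.

In a larger cluster assigned to $x$, choose $N+1$ sites within $2N$ edges of $x$. For fixed $t$ these sets are disjoint, and $\omega=\omega(x)+o(1)$ on each. Summing over $t$ gives
$$(N+1)J_{\rm l}\le NJ+o(1).$$

Next, let a $t$-cluster $S$ with $n\le N$ sites be assigned to $x\in\operatorname{supp}\omega$, and let $U$ be the set of its $l$ adjacent atoms. Then $w(S)=a^{(t)}(U)$, and hence
$$
\begin{aligned}
h^d\omega(x)&\le h^d\rho(x)\,|n-l\alpha_t(x)|\\
&\le\sum_{x'\in S}|w_{x'}-h^d\rho(x')|+\sum_{q\in U}\big|a^{(t)}_q-h^d|\Gamma_t|\rho_t(q)\big|+o(1)\,h^d(n+l).
\end{aligned}
$$
For fixed $t$, these sets are disjoint and lie in a bounded region. So the last two terms have total $o(1)$, by Assumption B and continuity of $\rho_t$.

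Each active site belongs to $N$ clusters, and an inactive point satisfies $h^d\omega(x)\le|w_x-h^d\rho(x)|$. Therefore
$$\frac J{N+1}-o(1)\le J_0+J_{\rm s}\le N\|\bar w-\rho\|_1+o(1).$$
Let $h\to0$, and then let $\omega$ increase to $\kappa\rho$. ∎

### 4.3 The Regularization Threshold

**Theorem 3.** *Suppose that $\rho$ is Lipschitz with compact support, and that $[z]\in X_h$ for all $z\in\operatorname{supp}\rho$. Let $(w,\Pi)$ solve* (P$_\varepsilon$) *with $\varepsilon=\varepsilon(h)>0$.*

- *(i) We have $\|\bar w-\rho\|_2^2\le C(h^2/\varepsilon+\varepsilon)$, with $C$ independent of $\varepsilon$.*
- *(ii) If* (I) *holds and $\varepsilon\to0$, then $\|\bar w-\rho\|_1\to0$ if and only if $\varepsilon/h^2\to\infty$.*

*Proof.* *Statement (i).* The feasible point in the proof of Lemma 1 has the cell masses of $\rho$ as its weights. By Jensen's inequality, its density has $L^2$ norm at most $\|\rho\|_2$. Hence
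$$\mathcal E+\varepsilon\|\bar w\|_2^2\le Ch^2+\varepsilon\|\rho\|_2^2.\tag{7}$$
Since $\rho$ is Lipschitz, Lemma 1 gives
$$\mathcal E+\varepsilon\|\bar w-\rho\|_2^2\le Ch^2+2\varepsilon\int\rho\,(\rho-\bar w)\le Ch^2+C\varepsilon(\sqrt{\mathcal E}+h).$$
The right side is at most $\mathcal E+C'(h^2+\varepsilon^2)$, which proves (i).

*Statement (ii).* Sufficiency follows from (i), because
$$\|\bar w-\rho\|_1=2\int(\rho-\bar w)_+\le2|\operatorname{supp}\rho|^{1/2}\|\bar w-\rho\|_2.$$
For necessity, suppose that $\varepsilon=O(h^2)$ and $\bar w\to\rho$ in $L^1$ along a sequence. By (7), $\mathcal E=O(h^2)$. Take the potentials of Lemma 2, for which $\langle\Pi^{(t)},r_t\rangle=0$, and let $Z\sim\rho$. With probability tending to one, both $[Z]$ and $[Z]+hv$ lie in $\operatorname{supp}w$. On that event,
$$h^{-2}\big(s([Z]+hv)-s([Z])\big)=-\frac{2\varepsilon}{h^2}\big(\bar w(Z+hv)-\bar w(Z)\big),$$
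which tends to zero in probability. Proposition 1 with $E=\mathbb R^d$ now contradicts (I). ∎

**Remark 2 (Implementation in the sGS-ADMM).** The penalty changes only the simplex projection in Step 1 of the algorithm of Yang et al. (2021). With their penalty parameter $\beta$, the argument of that projection is divided by $1+2\beta\varepsilon h^{-d}$. The choice $\varepsilon=h$ gives an $L^2$ error $O(\sqrt h)$ for the solution of (P$_\varepsilon$). Since only $w$ is penalized, its plans remain exact optimal transport plans from $w$.

## 5. Examples

In all three examples $N=2$, the grid is common, and $X_h$ consists of the grid points in a sufficiently large box. By gluing the two plans, every feasible point arises from a joint law of $(x,q_1,q_2)$.

In Examples 1 and 2, $d=1$ and $a^{(t)}$ is the law of the site $Q_t$ nearest to $T_tZ$, where $Z\sim\rho$. With $n=(q_2-q_1)/h$,
$$\min_{x\in X_h}\sum_t\gamma_t(x-q_t)^2=h^2\chi(n),\qquad \chi(n)=\gamma_1\gamma_2n^2+\operatorname{dist}(\gamma_2n,\mathbb Z)^2 .$$
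If $\chi$ is convex on $\mathbb Z$, then the monotone coupling $(Q_1,Q_2)$ is optimal, together with any choice of a site nearest to $\gamma_1Q_1+\gamma_2Q_2$. If $\chi$ is strictly convex, every solution has this form. We ignore the event that some $T_tZ$ lies outside the box, since its probability tends to zero.

**Example 1 (Equal weights on the line).** Here $\chi(n)=(n^2+\mathbf 1_{2\nmid n})/4$ is convex. Since $T_1Z+T_2Z=2Z$, the number $Q_1+Q_2-2[Z]$ is almost surely a multiple of $h$ of absolute value less than $2h$. So $[Z]$ is a site nearest to $(Q_1+Q_2)/2$. The cell masses of the true barycenter therefore form an optimal solution, up to the tails.

Yang et al. (2021) use the Gaussians $\mathcal N(-2,\frac1{16})$ and $\mathcal N(2,1)$. For these, $(\alpha_1,\alpha_2)=(\frac52,\frac58)$ and $\kappa=\frac18$. In our discretization of their experiment, some optimal solutions converge in $L^1$, while every sequence of optimal vertices has asymptotic error at least $1/48$.

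**Example 2 (The same Gaussians with weights $(\frac23,\frac13)$).** Now $\chi(n)=(2n^2+\mathbf 1_{3\nmid n})/9$ is strictly convex and nearest sites are unique. So the LP has exactly one solution. The maps are $T_1z=z/2-5/3$ and $T_2z=2z+10/3$.

Choose $h$ with $5/3\in h\mathbb Z$, and let $u=Z/h$. The selected site is
$$h\cdot\operatorname{round}\Big(\frac{2\operatorname{round}(u/2)+\operatorname{round}(2u)}3\Big).$$
It equals $0$ for $|u|<\frac34$ and $h$ for $\frac34<u<\frac54$, and it increases by $2h$ when $u$ increases by $2$. Even sites thus collect intervals of length $3h/2$, and odd sites collect intervals of length $h/2$. Hence $\|\bar w-\rho\|_1\to\frac12$.

**Example 3 (Equal weights in the plane).** Let
$$M=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad H=\frac{I+M}2=\begin{pmatrix}1&1\\1&3\end{pmatrix}.$$
Let $\rho_1$ be a smooth density with compact support and cell masses $a^{(1)}$. Put $\rho_2=M_\#\rho_1$ and $a^{(2)}=M_\#a^{(1)}$. Since $M$ maps $\mathbb Z^2$ onto itself, both assumptions hold, with $\rho=H_\#\rho_1$. The objective equals
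$$\tfrac18\,\mathbb E|q_1-q_2|^2+\tfrac12\,\mathbb E\Big|x-\frac{q_1+q_2}2\Big|^2 .$$
As $M\succ0$, the first term is minimized only by $q_2=Mq_1$. The second then vanishes at the grid point $x=Hq_1$. So the solution is unique and is supported on $hH\mathbb Z^2$, the grid points whose two indices have equal parity. It is a checkerboard, and $\liminf\|\bar w-\rho\|_1\ge1$.

## 6. Concluding Remarks

For generic gridded inputs, mesh-scale oscillations are a property of every solution of the barycenter LP. Avoiding them costs an objective error of order $h^2$, and a vanishing quadratic penalty removes them exactly when $\varepsilon\gg h^2$. The smooth solution in the standard test exists because that test uses two measures on the line with equal weights.

Two questions remain open. For $d\ge2$, the exceptional null sets in Proposition 2 are not explicit, and neither is the constant in Theorem 1 in any dimension. For two measures on a common grid with $d\ge2$, we have shown nonconvergence for vertices (when $\int\kappa\rho>0$) and in Example 3, but not for all optimal solutions with generic data.
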